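\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of Transferability in Graph Recurrent Neural Networks,
with the Sharp Dependence on Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the transferability theorem of Chen, NaderiAlizadeh, Ribeiro, and
Saeedi Bidokhti for graph recurrent neural networks of depth $T$. We give a
short proof of a corrected and sharpened version, using only eigenbasis
expansions and the Cauchy--Schwarz inequality. We show that (i) the eigenvalue
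count, the eigenvalue margin, and the filter design error can all be removed
from the bound; (ii) under the standard hypotheses, the printed coefficient
$T(T+1)/2$ is valid for the hidden state but false for the output, for every
$T$; and (iii) the best coefficient for the output is $T(T+3)/2$. The printed
inequality follows verbatim under an explicit condition, whose constant cannot
be improved.
\end{abstract}

\noindent\textbf{Keywords:} graph recurrent neural networks, graphons,
transferability, Lipschitz filters

\section{Introduction}

A communication policy is much cheaper to train on a small wireless network
than on a large one, so it matters whether trained weights can be reused. Chen
et al.\ \cite{Chen} study this question for policies built on graph recurrent
neural networks (GRNNs). Their main theorem \cite[Theorem~1]{Chen} compares the
output $Y$ on a graphon $W$ with the output $Y_m$ on a sampled graph whose
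induced graphon is $W_m$. It asserts that
\begin{equation}\label{eq:printed}
\|Y-Y_m\|\le \frac{T(T+1)}{2}(\Theta_1+\Theta_3)\eta_1+T\Theta_2\eta_2,
\end{equation}
where
\[
\Theta_1=\Big(\Omega+\frac{\pi\kappa}{\delta}\Big)\|W-W_m\|,\qquad
\Theta_2=\Omega\epsilon+2,\qquad \Theta_3=2\omega\epsilon .
\]
The symbols are defined in Section~\ref{sec:model}. A bound of this kind faces
three obstacles:
(i) Unstable eigenvectors: a small change in the graphon can rotate its
eigenvectors a great deal.
(ii) Crowded spectrum: the eigenvalues accumulate at zero, so no gap separates
them all.
(iii) Error propagation: every use of a filter adds an error that later steps
inherit.

The first two obstacles are treated by Ruiz, Chamon, and Ribeiro \cite{Ruiz},
whose filter bound is the origin of the constants in \eqref{eq:printed}. They
split the filter at $\pm\epsilon$, pair the eigenvalues of the two operators,
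compare them by the minimax principle, and compare eigenvectors by the
Davis--Kahan theorem. Other routes avoid spectral gaps. Levie et al.\
\cite{Levie} estimate the error one Fourier mode at a time for band-limited
signals, and Maskey, Levie, and Kutyniok \cite{Maskey} use operator Lipschitz
functions, with different constants. The third obstacle is usually handled by
peeling off one layer at a time, as in \cite{Ruiz}.

In this work, we observe that the first two obstacles disappear because
$\|W-W_m\|$ is a Hilbert--Schmidt norm. A Lipschitz function of a self-adjoint
operator keeps its Lipschitz constant in that norm. This fact and its proof are
classical \cite{BS,Kittaneh} (see \cite{Wihler} for matrices), and the
mode-by-mode step is also used in \cite{Levie}. We reprove what we need in a few
lines, and claim no novelty for it or for layer peeling. The contributions are:
\begin{compactenum}[1)]
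\item We give a self-contained proof of
\[
\|Y-Y_m\|\le \frac{T(T+3)}{2}\,\Omega\,\|W-W_m\|\,\eta_1+T\eta_2 .
\]
It uses no splitting of the filter, no pairing of eigenvalues, and no
perturbation theorem. The whole proof consists of Lemma~\ref{lem:filter} and
the recursion in Theorem~\ref{thm:main}.
\item We do not prove \eqref{eq:printed} in all cases, because it is false under
the hypotheses of Section~\ref{sec:model}: its coefficient leaves out the error
of the output filter. We give a counterexample for every $T$, and show that
$T(T+3)/2$ is the smallest coefficient that repairs it.
\item We deduce the repaired inequality in all cases. We also deduce
\eqref{eq:printed} as printed for the hidden state, and for the output whenever
$\Omega\le\pi(T+1)\kappa/(2\delta)$.
\end{compactenum}

\section{System Model}\label{sec:model}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and a signal
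is a real function in $L^2[0,1]$. As in \cite{Chen,Ruiz}, $\|\cdot\|$ is the
$L^2$ norm, on $[0,1]$ for signals and on $[0,1]^2$ for graphons. The operator
\[
(T_WX)(v)=\int_0^1W(u,v)X(u)\,du
\]
is compact and self-adjoint, with norm at most $1$. Hence $L^2[0,1]$ has an
orthonormal basis $\{\varphi_i\}$, including a basis of the kernel, with
$T_W\varphi_i=\lambda_i\varphi_i$ and $|\lambda_i|\le1$. For a bounded function
$h$ on $[-1,1]$, define $h(T_W)$ by $h(T_W)\varphi_i=h(\lambda_i)\varphi_i$. For
a polynomial $h$, this is the usual graphon filter.

Given polynomials $b,c,d$ and inputs $\{X_t\}_{t=1}^T$, the graphon recurrent
neural network of \cite[Eqns.~(23)--(24)]{ChenLong}, started at $Z_0=0$, is
\begin{equation}\label{eq:wrnn}
Z_t=\rho_1\big(b(T_W)X_t+c(T_W)Z_{t-1}\big),\qquad
Y=\rho_2\big(d(T_W)Z_T\big).
\end{equation}
An $m$-node graph is sampled by choosing labels $u_i\in[0,1]$ and setting the
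adjacency entry $(i,j)$, for $1\le i\le j\le m$, to $1$ with probability
$W(u_i,u_j)$. The sampled signals have entries $X_t(u_i)$. Replacing each node by
an interval gives a step graphon $W_m$ and step signals $X_{t,m}$. Let $Z_{t,m}$
and $Y_m$ be given by \eqref{eq:wrnn} with these in place of $W$ and $X_t$, and
put
\[
\eta_1=\max_{1\le t\le T}\|X_t\|,\qquad
\eta_2=\max_{1\le t\le T}\|X_t-X_{t,m}\| .
\]
Our upper bounds hold for any graphon $W_m$ and any signals $X_{t,m}$, sampled
or not.

Fix $0<\epsilon\le1$. We take the following hypotheses and definitions from
\cite{Ruiz}.\footnote{The paper \cite{Chen} does not print its assumptions or
define $\kappa$ and $\delta$. These details and its proofs are left to a part of
the companion paper \cite{ChenLong} that we have not been able to consult. All
our claims about \eqref{eq:printed} refer to the standard formulation given
here.}

\begin{assumption}\label{as:filter}
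Each $h\in\{b,c,d\}$ satisfies $|h|\le1$ on $[-1,1]$. It is $\Omega$-Lipschitz on
$[-1,-\epsilon]$ and on $[\epsilon,1]$, and $\omega$-Lipschitz on
$(-\epsilon,\epsilon)$, where $\omega\le\Omega$.
\end{assumption}

\begin{assumption}\label{as:act}
Each $\rho\in\{\rho_1,\rho_2\}$ acts pointwise, is $1$-Lipschitz, and satisfies
$\rho(0)=0$.
\end{assumption}

Since $b,c,d$ are continuous, they are $\Omega$-Lipschitz on all of $[-1,1]$.

It remains to define $\kappa$ and $\delta$, which our bound does not use. List
the eigenvalues $\lambda_j$ of $T_W$ and $\mu_i$ of $T_{W_m}$ by sign and
decreasing magnitude, padded with zeros. Then
\[
\kappa=\#\{i:|\mu_i|\ge\epsilon\},\qquad
\delta=\inf\{|\mu_i-\lambda_j|:\ |\mu_i|\ge\epsilon,\ j\ne i\}.
\]
We read $\kappa/\delta$ as $0$ if $\kappa=0$, and as $\infty$ if $\delta=0$.

\section{Fundamental Analysis: Transferability}\label{sec:analysis}

We first compare a single filter on two graphons (Section~\ref{sec:filter}) and
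then follow the error through the recurrence (Section~\ref{sec:grnn}). This
completes the proof. Section~\ref{sec:ext} collects extensions.

\subsection{Transferability in Graphon Filters}\label{sec:filter}

\begin{lemma}[Transferability in filters]\label{lem:filter}
Let $W,W'$ be graphons and let $h$ be $\Omega$-Lipschitz on $[-1,1]$. Then every
signal $X$ satisfies
\[
\|h(T_W)X-h(T_{W'})X\|\le\Omega\,\|W-W'\|\,\|X\| .
\]
\end{lemma}

\begin{proof}
Put $R=h(T_W)-h(T_{W'})$ and $E=T_W-T_{W'}$. Let $\{\varphi_i\}$ and $\{\psi_j\}$
be orthonormal eigenbases of $T_W$ and $T_{W'}$, with eigenvalues $\lambda_i$ and
$\mu_j$. By self-adjointness,
\[
\ip{\varphi_i}{R\psi_j}=\big(h(\lambda_i)-h(\mu_j)\big)\ip{\varphi_i}{\psi_j},
\qquad
\ip{\varphi_i}{E\psi_j}=(\lambda_i-\mu_j)\ip{\varphi_i}{\psi_j}.
\]
In absolute value, the first number is at most $\Omega$ times the second.
Squaring and summing over $i$ gives
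\begin{equation}\label{eq:mode}
\|R\psi_j\|\le\Omega\|E\psi_j\|.
\end{equation}
Parseval's identity for the function $(W-W')(\cdot,v)$, integrated over $v$,
gives $\sum_j\|E\psi_j\|^2=\|W-W'\|^2$. Hence, by Cauchy--Schwarz,
\[
\|RX\|\le\Omega\sum_j|\ip{X}{\psi_j}|\,\|E\psi_j\|
\le\Omega\,\|X\|\,\|W-W'\|.\qedhere
\]
\end{proof}

No gap is needed because the two bases are never compared. When $\lambda_i$ is
close to $\mu_j$, the overlap $\ip{\varphi_i}{\psi_j}$ may be large, but it is
multiplied by the small number $h(\lambda_i)-h(\mu_j)$.

\subsection{Transferability in GRNNs}\label{sec:grnn}

\begin{theorem}[Transferability in GRNNs]\label{thm:main}
Let Assumptions~\ref{as:filter} and~\ref{as:act} hold, and put
$\Delta=\Omega\|W-W_m\|$. Then
\begin{align}
\|Z_T-Z_{T,m}\|&\le\frac{T(T+1)}{2}\,\Delta\eta_1+T\eta_2,\label{eq:hidden}\\
\|Y-Y_m\|&\le\frac{T(T+3)}{2}\,\Delta\eta_1+T\eta_2.\label{eq:output}
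\end{align}
\end{theorem}

\begin{proof}
Since $|h|\le1$, each filter $h\in\{b,c,d\}$ has operator norm at most $1$ on
either graphon. Adding and subtracting $h(T_{W_m})U$ and applying
Lemma~\ref{lem:filter}, we obtain, for all signals $U,U'$,
\begin{equation}\label{eq:step}
\|h(T_W)U-h(T_{W_m})U'\|\le\Delta\|U\|+\|U-U'\|.
\end{equation}
By Assumption~\ref{as:act}, the activations increase neither norms nor
distances. Thus $\|Z_t\|\le\eta_1+\|Z_{t-1}\|$, and so $\|Z_t\|\le t\eta_1$. Put
$e_t=\|Z_t-Z_{t,m}\|$. Applying \eqref{eq:step} to $b$ and to $c$,
\[
e_t\le(\Delta\eta_1+\eta_2)+\big(\Delta(t-1)\eta_1+e_{t-1}\big)
=e_{t-1}+t\Delta\eta_1+\eta_2 .
\]
Summing from $e_0=0$ proves \eqref{eq:hidden}. Applying \eqref{eq:step} to $d$
gives $\|Y-Y_m\|\le T\Delta\eta_1+e_T$, which proves \eqref{eq:output}.
\end{proof}

The coefficient in \eqref{eq:output} has three parts: (i) $T$ from the input
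filter, (ii) $T(T-1)/2$ from the recurrent filter, and (iii) $T$ from the output
filter. The coefficient in \eqref{eq:printed} equals the sum of the first two.

\begin{corollary}[The bound of Chen et al.]\label{cor:chen}
Under Assumptions~\ref{as:filter} and~\ref{as:act}:
\begin{compactenum}[(i)]
\item Inequality \eqref{eq:printed} holds with $T(T+3)/2$ in place of
$T(T+1)/2$.
\item Its right side, as printed, bounds $\|Z_T-Z_{T,m}\|$. It also bounds
$\|Y-Y_m\|$ if $d$ is constant.
\item Inequality \eqref{eq:printed} holds as printed whenever
\begin{equation}\label{eq:cond}
\Omega\le\frac{\pi(T+1)}{2}\cdot\frac{\kappa}{\delta}.
\end{equation}
In particular, it holds whenever $\kappa\ge1$ and $\Omega\le\pi(T+1)/2$.
\end{compactenum}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from $\Delta\le\Theta_1+\Theta_3$ and $1\le\Theta_2$,
noting that $\|Y-Y_m\|\le e_T$ when $d$ is constant. Condition \eqref{eq:cond}
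rearranges to $(T+3)\Omega\le(T+1)(\Omega+\pi\kappa/\delta)$. It therefore gives
$(T+3)\Delta\le(T+1)\Theta_1$, and \eqref{eq:output} implies
\eqref{eq:printed}. Finally, $\kappa\ge1$ forces $\delta\le1$, because
$|\mu_i|\le1$ and $\lambda_j\to0$.
\end{proof}

\subsection{Extensions}\label{sec:ext}

The proof of Theorem~\ref{thm:main} uses $\Delta$ only as an upper bound on
$\|R\|_{\op}$, where $R=h(T_W)-h(T_{W_m})$. We keep the notation of
Lemma~\ref{lem:filter}, with $W'=W_m$. Nothing in this subsection is needed for
the results above.

\smallskip
\textit{1) Dropping $\omega\le\Omega$}:
Let $q(\lambda)$ be $\lambda$ clipped to $[-\epsilon,\epsilon]$, and put
$g=h\circ q-h(0)$. Then $|g|\le\omega\epsilon$, and $h-g$ is $\Omega$-Lipschitz
on $[-1,1]$ whatever the value of $\omega$. So Theorem~\ref{thm:main} holds with
$\Delta=\Omega\|W-W_m\|+2\omega\epsilon$, and parts (i) and (ii) of
Corollary~\ref{cor:chen} are unchanged.

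\smallskip
\textit{2) Several features}:
Let $b,c,d$ be matrix-valued, and read Assumption~\ref{as:filter} in the spectral
norm. For a feature vector $x$,
\[
R(\psi_jx)=\sum_i\ip{\varphi_i}{\psi_j}\,\varphi_i\,
\big(h(\lambda_i)-h(\mu_j)\big)x,
\]
so \eqref{eq:mode} becomes $\|R(\psi_jx)\|\le\Omega\|E\psi_j\|\,|x|$. The rest of
the proof is the same, and Theorem~\ref{thm:main} holds with no dependence on the
input, hidden, or output dimension.

\smallskip
\textit{3) Operator distance}:
For a graph with $0/1$ edges, $|W-W_m|\ge\min(W,1-W)$ pointwise. The $L^2$
distance in \eqref{eq:printed} and \eqref{eq:output} therefore need not vanish as
$m$ grows, even when $\gamma=\|E\|_{\op}\le1$ does; see \cite{Velasco} for
Erd\H{o}s--R\'enyi graphs. For such graphs one can use Theorem~\ref{thm:main}
with $\Delta=4\Omega\sqrt\gamma$, which we now justify.

Assume $\gamma>0$. Split a unit signal as $X^++X^-$, where $X^+$ collects the
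modes with $|\mu_j|\ge\sqrt\gamma$. Since $\sum_j\mu_j^2=\|W_m\|^2\le1$, there
are at most $1/\gamma$ such modes. Then \eqref{eq:mode} and Cauchy--Schwarz give
$\|RX^+\|\le\Omega\sqrt\gamma$. Subtracting $h(0)$ from both filters and using
$|h(\lambda)-h(0)|\le\Omega|\lambda|$,
\[
\|RX^-\|\le\Omega\big(\|T_WX^-\|+\|T_{W_m}X^-\|\big)
\le\Omega\big(\gamma+2\sqrt\gamma\big).
\]
The two bounds sum to at most $4\Omega\sqrt\gamma$.

\smallskip
\textit{4) Action distributions}:
The second theorem of \cite{Chen} bounds the change in the action distribution
in terms of an output discrepancy $\eta_3$. The correction to
\eqref{eq:printed} does not affect that statement, and \eqref{eq:output} supplies
the required bound on $\eta_3$.

\section{Tightness Results}\label{sec:tight}

\subsection{Setup}

Fix $T\ge1$, an integer $\Omega\ge1$, and $0<\tau<1$, and put $p=1-\tau$. Let
$W\equiv p$ and $W_m\equiv1$. The latter is induced by the all-ones adjacency
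matrix, which is sampled from $W$ with probability tending to $1$ as $\tau\to0$
for fixed $m$. Take identity activations and
\[
X_t\equiv X_{t,m}\equiv1,\qquad
b(\lambda)=c(\lambda)=d(\lambda)=p\lambda^{\Omega},\qquad
\omega=p\Omega,\qquad \epsilon=\tau^2 .
\]
Both assumptions hold, with $|h|<1$ and $\omega<\Omega$; indeed
Assumption~\ref{as:filter} holds for every $\epsilon$. The only nonzero
eigenvalues are $\lambda_1=p$ and $\mu_1=1$. Thus
\[
\kappa=\delta=1,\qquad \|W-W_m\|=\tau,\qquad \eta_1=1,\qquad \eta_2=0 .
\]

\subsection{Results}

\begin{proposition}[Tightness]\label{prop:tight}
Let $T\ge1$.
\begin{compactenum}[(i)]
\item For every integer $\Omega>\pi(T+1)/2$, inequality \eqref{eq:printed} fails
in the example above for all sufficiently small $\tau$.
\item The coefficient $T(T+3)/2$ cannot be lowered in \eqref{eq:output} or in
Corollary~\ref{cor:chen}(i).
\end{compactenum}
\end{proposition}

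\begin{proof}
Every signal in \eqref{eq:wrnn} is constant. Each filter multiplies constants by
$s=p^{\Omega+1}$ on $W$ and by $s=p$ on $W_m$. In either case the last hidden
state is $s+\dots+s^T$, and the output is $f(s)=s^2+\dots+s^{T+1}$. Since
$f'(1)=T(T+3)/2$, as $\tau\to0$ we have
\begin{align*}
\|Y-Y_m\|&=f(p)-f(p^{\Omega+1})=\frac{T(T+3)}{2}\,\Omega\tau+O(\tau^2),\\
\Theta_1+\Theta_3&=(\Omega+\pi)\tau+O(\tau^2).
\end{align*}
So \eqref{eq:printed} fails for small $\tau$ if $(T+3)\Omega>(T+1)(\Omega+\pi)$,
which is the condition in (i). For (ii), note that
\[
\frac{\|Y-Y_m\|}{\Delta}\to\frac{T(T+3)}{2},\qquad
\frac{\|Y-Y_m\|}{\Theta_1+\Theta_3}\to\frac{T(T+3)}{2}\cdot
\frac{\Omega}{\Omega+\pi},
\]
and let $\Omega\to\infty$ in the second limit.
\end{proof}

\textit{1) A numerical instance}:
For $T=1$, $\Omega=10$, and $\tau=0.01$, the left side of \eqref{eq:printed} is
$0.99^2-0.99^{22}>0.178$. The right side is $(10+\pi)/100+0.00198<0.134$. Our
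bound \eqref{eq:output} equals $0.2$.

\smallskip
\textit{2) The exact threshold}:
Combine Proposition~\ref{prop:tight} with Corollary~\ref{cor:chen}(iii). For a
given $T$ and integer $\Omega\ge1$, inequality \eqref{eq:printed} holds for all
instances with $\kappa\ge1$ if and only if $\Omega\le\pi(T+1)/2$.

\smallskip
\textit{3) Sensitivity to conventions}:
The failure does not depend on the norm, since $W-W_m$ also has operator norm and
cut norm $\tau$. It does not depend on self-loops either. Let $W_m$ be induced by
the loopless complete graph with equal intervals, and take $W=pW_m$. Constants
are still eigenfunctions, with eigenvalues $p(1-1/m)$ and $1-1/m$. For fixed
$\tau$ and large $m$ we have $\kappa=1$, $\delta=1-1/m$, and
$\|W-W_m\|=\tau\sqrt{1-1/m}$. Both sides of \eqref{eq:printed} converge to their
values above as $m\to\infty$, so the strict violation persists.

\section{Conclusion}

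Transferability in GRNNs follows from one identity between two eigenbases and one
scalar recursion. The resulting bound contains no spectral gap, eigenvalue count,
or band parameter. It proves the theorem of \cite{Chen} once the error of the
output filter is included, and its coefficient $T(T+3)/2$ is optimal.

\end{document}
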